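# EXACT ORDER OF PROPAGATION OF CHAOS ON PATH SPACE FOR GENETIC-TYPE PARTICLE FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many of the $N$ particles of a genetic-type filter can be treated as independent draws from the optimal filter? We assume that the likelihoods are bounded above and below, and we allow arbitrary, possibly singular, signal transitions. If the signal keeps some memory from one step to the next, the squared Hellinger distance between the law of $k\le N$ particles up to time $T$ and the product law is of order $1\wedge k^2N^{-2}\sum_{n\le T}E(q_n\wedge N)$. Here $q_n$ is an explicit likelihood ratio of two consecutive states. The constants are uniform in $T$ under a multistep mixing condition. For fixed $T$, the whole system is contiguous to an independent sample if the $q_n$ are square integrable densities, and asymptotically singular to it otherwise. For one generation at a fixed time and $k\le N^{1-\delta}$, we give a necessary and sufficient condition for asymptotic independence.

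*Key words and phrases.* Propagation of chaos, interacting particle systems, filtering, Hellinger distance, contiguity.

## 1. Introduction.

1.1. *Background and motivations.* A particle filter replaces an independent sample from the optimal filter, which cannot be simulated directly, by a population of interacting particles. It is natural to ask how far this population is from an independent sample.

Del Moral and Guionnet [7] proved their central limit theorem by showing that the density of the whole system with respect to an independent sample converges in law. They require transition densities with exponential moments, and their Example 6 lies outside this class. They also note that absolute continuity is generally lost once the selected particles are recorded, and they leave long time behavior aside.

Later work gave two kinds of upper bounds for a block of $k$ particles. With no assumption on the transitions, the total variation distance to the product law is $O(k^2/N)$ for a fixed horizon ([5], Chapter 8, and [6]; compare [11]). This allows $k=o(\sqrt N)$. With suitably integrable densities, the relative entropy is $O(k/N)$ per time step ([9]; compare [3]), which allows $k=o(N)$. A time-uniform estimate of the second kind, for one generation under one-step mixing, is given in [13]. Expansions in $1/N$ for fixed $k$ are given in [10].

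For mean field diffusions, Lacker [14] discovered that the true entropy rate is $k^2/N^2$. Lacker and Le Flem [15] made this rate uniform in time for weak interactions. Square integrable forces are studied in [4], and contiguity for diffusions in [17].

These results do not say which property of a filtering model decides between $\sqrt N$ and $N$, or what happens in between. We answer both questions with matching upper and lower bounds.

1.2. *Description of the model and statement of some results.* The signal $(X_n)$ is a Markov chain on a Polish space $E$, with initial law $\eta_0$ and transitions $K_n$. The observations are fixed, and $g_n(x)>0$ is the likelihood of the $n$th one when $X_{n-1}=x$. With $\Psi_v(\mu)=v\mu/\mu(v)$, the law of $X_n$ given the first $n$ observations satisfies

$$\eta_n=\Phi_n(\eta_{n-1}),\qquad \Phi_n(\mu)=\Psi_{g_n}(\mu)K_n .$$

Let $N\ge2$. Given the past, the particles $\xi_n^1,\dots,\xi_n^N$ are independent with common law $\pi_n^N$, where

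$$\pi_0^N=\eta_0,\qquad \pi_n^N=\Phi_n(\eta^N_{n-1}),\qquad \eta_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}.$$

We write $P_T^{N,k}$ for the law of $(\xi_n^i;\ i\le k,\ n\le T)$. As in [7], we compare it with $\eta_{[0,T]}^{\otimes k}$, where $\eta_{[0,T]}=\eta_0\otimes\cdots\otimes\eta_T$. We use the Hellinger distance, $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It tends to zero exactly when the total variation distance does.

The conditional law of $(X_{n-1},X_n)$ is $J_n(dx,dz)=\Psi_{g_n}(\eta_{n-1})(dx)K_n(x,dz)$. Put

$$q_n=\frac{dJ_n}{d(\eta_{n-1}\otimes\eta_n)},\qquad \chi_n(N)=\int (q_n\wedge N)\,dJ_n ,$$

with $q_n=+\infty$ on a null set carrying the singular part. Since $J_n(q_n\le\frac12)\le\frac12$, we have $\frac14\le\chi_n(N)\le N$. When densities exist, $q_n$ is the kernel from which the Hilbert–Schmidt operator of [7] is built.

Suppose that the likelihoods are bounded above and below and that the signal has memory, in the sense of (H0) and (H2) below. Our main result is that, for all $1\le k\le N$,

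$$h^2\big(P_T^{N,k},\eta_{[0,T]}^{\otimes k}\big)\ \asymp\ 1\wedge\frac{k^2}{N^2}\sum_{n=1}^T\chi_n(N). \tag{1}$$

The constants do not depend on $E$. Under a multistep mixing condition they do not depend on $T$, and no weakness of the selection is required.

Thus the *size of chaos*, the scale of $k$ below which the particles are asymptotically independent, is $N/(\sum_n\chi_n(N))^{1/2}$. For fixed $T$, every power of $N$ between $\frac12$ and $1$ occurs. We also determine exactly when the whole system is contiguous to an independent sample (Theorem 3.2). For one generation at a fixed time and $k\le N^{1-\delta}$, we find the exact criterion for chaos (Theorem 4.1). It differs from (1), because it involves groups of more than two particles.

Section 2 fixes the notation. Section 3 treats path space, and Section 4 treats one generation. Examples are given in Section 5.

## 2. Interacting particle systems for nonlinear filtering.

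2.1. *The filtering semigroup.* Put

$$Q_n(x,dz)=\frac{g_n(x)}{\eta_{n-1}(g_n)}K_n(x,dz),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,$$

so that $\eta_pQ_{p,n}=\eta_n$. For fixed $n$, the kernels

$$M^n_{p,r}(x,dz)=\frac{Q_{p,r}(x,dz)\,Q_{r,n}1(z)}{Q_{p,n}1(x)},\qquad p\le r\le n,$$

form a Markov semigroup, and $M^n_{n-1,n}=K_n$. The flow $\Phi_{p,n}=\Phi_n\circ\cdots\circ\Phi_{p+1}$ is given by

$$\Phi_{p,n}(\mu)=\Psi_{Q_{p,n}1}(\mu)\,M^n_{p,n}. \tag{2}$$

2.2. *Selection, mutation and genealogy.* Each particle of generation $n$ chooses a parent $i$ with probability proportional to $g_n(\xi^i_{n-1})$. It then moves according to $K_n(\xi^i_{n-1},\cdot)$. We write $\mathcal F_n$ for the $\sigma$-field of positions and parents up to time $n$. With $\lambda_n=\eta^N_n(Q_{n+1}1)$, we have

$$\pi^N_{n+1}=\eta_n^NQ_{n+1}/\lambda_n. \tag{3}$$

## 3. Propagation of chaos on path space.

3.1. *Hypotheses and general notations.* Fix $T\ge1$, $\alpha\ge1$ and an integer $m\ge1$.

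(H0) $g_n(x)\le\alpha g_n(x')$ for all $n\le T$ and all $x,x'$.

(H1) $K_{p+1}\cdots K_{p+m}(x,\cdot)\le\alpha K_{p+1}\cdots K_{p+m}(x',\cdot)$ for all $x,x'$, whenever $p+m\le T$.

(H2) For $1\le n\le T$, there is a function $f_n$ with $|f_n|\le1$, $\eta_n(f_n)=0$ and $\eta_{n-1}((K_nf_n)^2)\ge1/\alpha$.

Condition (H1) is empty when $m=T+1$, so it is no restriction for a fixed horizon. For $m\ge2$ it allows singular transitions. Condition (H2) is used only for lower bounds. Some such condition is needed, since the particles are exactly independent if $K_n(x,\cdot)$ does not depend on $x$.

In this section, $c$ and $C$ are positive constants that depend only on $\alpha$ and $m$. The following consequences of (H0) and (H1) are classical ([8]; [5], Chapters 4 and 7). They hold for every initial time and initial law.

Since $Q_{p,p+m}(x,\cdot)\le\alpha^{m+1}Q_{p,p+m}(x',\cdot)$, we have

$$c\le Q_{p,n}1\le C,\qquad\text{and}\qquad c\eta_n\le Q_{p,n}(x,\cdot)\le C\eta_n\ \text{ if } n-p\ge m, \tag{4}$$

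$$M^n_{p,p+m}(x,\cdot)\le CM^n_{p,p+m}(x',\cdot). \tag{5}$$

Decompose $\eta_n^N-\eta_n=\sum_p[\Phi_{p,n}(\eta^N_p)-\Phi_{p,n}(\pi_p^N)]$. By (2), (4) and (5), the terms decay geometrically in $n-p$, and

$$\|\eta_n^N(f)-\eta_n(f)\|_{L^4}\le C\|f\|_\infty/\sqrt N. \tag{6}$$

Iterating (3) $m$ times, or down to time $0$, gives

$$c\eta_n\le E\pi_n^N\le C\eta_n. \tag{7}$$

We use $h^2$ for finite positive measures too. It is jointly convex, and $h^2(\mu L,\nu L)\le\|L1\|_\infty h^2(\mu,\nu)$ for a positive kernel $L$. For probabilities, it is at most the relative entropy $\mathrm{Ent}(\mu|\nu)$. Convexity and the minorization contained in (5) give, for probabilities,

$$h^2(\mu M^n_{p,n},\nu M^n_{p,n})\le Ce^{-c(n-p)}h^2(\mu,\nu). \tag{8}$$

By the Cauchy–Schwarz inequality,

$$(\mu(U)-\nu(U))^2\le2h^2(\mu,\nu)\,\big(\mu(U^2)+\nu(U^2)\big). \tag{9}$$

Let $\varphi(t)=t^2$ for $|t|\le1$, and $\varphi(t)=2|t|-1$ otherwise. For a signed measure $\sigma$ with singular part $\sigma^\perp$, put

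$$D(\sigma|\nu)=\int\varphi\Big(\frac{d\sigma}{d\nu}\Big)d\nu+2\|\sigma^\perp\|=\sup_{|f|\le1}\{2\sigma(f)-\nu(f^2)\},$$

where $\|\sigma\|=|\sigma|(E)$. This quantity is convex in $\sigma$ and decreasing in $\nu$. The following bounds are checked pointwise:

$$D(\sigma|\nu)\le2\|\sigma\|,\qquad D(u\nu|\nu)\le\nu(u^2),\qquad D(\sigma|\nu/2)\le2D(\sigma|\nu),$$

$$D(\sigma+\sigma'|\nu)\le2D(\sigma|\nu)+2D(\sigma'|\nu),\qquad h^2(\mu,\nu)\le D(\mu-\nu|\nu)\le Ch^2(\mu,\nu).$$

For a probability $\mu$ and a Markov kernel $M$, write $M_x=M(x,\cdot)$ and

$$\chi(\mu,M)=N^2\int\mu(dx)\,D(M_x/N\,|\,\mu M).$$

By convexity, $\chi(\mu,M)\ge1$. Since $\varphi(t)\asymp|t|\wedge t^2$, we have $\chi(\Psi_{g_n}(\eta_{n-1}),K_n)\asymp\chi_n(N)$.

3.2. *Main results.*

THEOREM 3.1. *Assume* (H0) *and* (H1). *For all $N\ge2$, $1\le k\le N$ and $S\subset\{0,\dots,T\}$,*

$$h^2\Big(\mathrm{Law}(\xi^i_n;\ i\le k,\ n\in S),\ \bigotimes_{n\in S}\eta_n^{\otimes k}\Big)\le C\,\frac{k^2}{N^2}\sum_{n\in S,\ n\ge1}\chi_n(N). \tag{10}$$

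*If* (H2) *also holds, then*

$$h^2\big(P_T^{N,k},\eta_{[0,T]}^{\otimes k}\big)\ge c\,\Big(1\wedge\frac{k^2}{N^2}\sum_{n=1}^T\chi_n(N)\Big). \tag{11}$$

Note that $\chi_n(\infty)=J_n(q_n)$ is finite exactly when $J_n$ has a square integrable density with respect to $\eta_{n-1}\otimes\eta_n$.

THEOREM 3.2. *Fix the model and $T$, and assume* (H0).

(i) *If $\chi_n(\infty)<\infty$ for all $n\le T$, then $\sup_N\mathrm{Ent}(P_T^{N,N}|\eta_{[0,T]}^{\otimes N})<\infty$. In particular, $P_T^{N,N}$ is contiguous to $\eta_{[0,T]}^{\otimes N}$.*

(ii) *Otherwise, the total variation distance between these two laws tends to $1$.*

We first deduce (10) from two statements, which are proved in Section 3.3. The first is Jayram's chain rule [12].

LEMMA 3.3. *Let $P$ be the law of $(\zeta_1,\dots,\zeta_s)$, and let $P_i$ be the conditional law of $\zeta_i$ given $\zeta_1,\dots,\zeta_{i-1}$. Then $h^2(P,\bigotimes_i\mu_i)\le C\sum_iEh^2(P_i,\mu_i)$ for all probabilities $\mu_i$.*

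The second is the central estimate. It says that $k$ particles per generation reveal only a fraction $k/N$ of a past sampling error, up to a factor that is polynomial in the elapsed time.

PROPOSITION 3.4. *Assume* (H0) *and* (H1). *Let $M$ be a Markov kernel and let $v$ be a function with $c\le v\le C$. Put $\nu=\Psi_v(\eta_0)M$ and $\chi=\chi(\Psi_v(\eta_0),M)$. Let $\mathcal G_\ell=\sigma(\xi_p^i;\ i\le k,\ p\le\ell)$, where $1\le\ell\le T$. Then*

$$Eh^2\big(\Psi_v(\eta_0^N)M,\nu\big)\le C\chi/N, \tag{12}$$

$$Eh^2\big(E[\Psi_v(\eta_0^N)M\,|\,\mathcal G_\ell],\nu\big)\le C\ell^4k\chi/N^2. \tag{13}$$

PROOF OF (10). Fix $n\ge1$ and put $\rho_p=\Phi_{p,n}(\pi^N_p)$. Then $\rho_0=\eta_n$, $\rho_n=\pi_n^N$ and $\rho_{p+1}=\Phi_{p,n}(\eta_p^N)$. By joint convexity,

$$d_p:=Eh^2\big(E[\rho_{p+1}|\mathcal G_n],E[\rho_p|\mathcal G_n]\big)\le Eh^2\big(E[\rho_{p+1}|\mathcal G_n\vee\mathcal F_{p-1}],\rho_p\big).$$

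Given $\mathcal F_{p-1}$, the system from time $p$ on is a particle filter with initial law $\pi_p^N$. We apply Proposition 3.4 to it, with $\ell=n-p$ and $v=Q_{p,n}1$.

If $\ell\ge m$, take $M=M^n_{p,p+m}$. Then $\chi\le C$ by (5). Hence (2) and (8) give

$$d_p\le C\ell^4e^{-c\ell}k/N^2,\qquad Eh^2(\rho_{p+1},\rho_p)\le Ce^{-c\ell}/N. \tag{14}$$

If $\ell<m$, take $M=M^n_{p,n}$ and $\mu=\Psi_v(\pi_p^N)$, so that $\mu M=\rho_p$. Let $B$ be the set where $d\rho_p<d\eta_n/2$. Treating $B$ and its complement separately, we get

$$\chi(\mu,M)\le2N^2\int\mu(dx)D(M_x/N|\eta_n)+2N\rho_p(B),\qquad \rho_p(B)\le Ch^2(\rho_p,\eta_n).$$

By (7), $E\mu\le C\Psi_v(\eta_p)$. Moreover, $M=M^n_{p,n-1}K_n$ and $\Psi_v(\eta_p)M^n_{p,n-1}=\Psi_{g_n}(\eta_{n-1})$. Convexity of $D$ therefore gives

$$E\chi(\mu,M)\le C\chi_n(N)+CNu_p,\qquad u_p:=Eh^2(\rho_p,\eta_n).$$

By (12), $u_{p+1}\le Cu_p+C\chi_n(N)/N$. By (14), $u_p\le C/N$ at $p=(n-m+1)\vee0$. Fewer than $m$ steps remain, so $u_p\le C\chi_n(N)/N$ for all $p$. Now (13) gives $d_p\le Ck\chi_n(N)/N^2$.

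Summing $\sqrt{d_p}$ over $p<n$, we obtain

$$Eh^2\big(E[\pi_n^N|\mathcal G_n],\eta_n\big)\le Ck\chi_n(N)/N^2. \tag{15}$$

Order the variables in (10) by time, and then by label. The conditional law of $\xi_n^i$ given its predecessors is the conditional expectation of $\pi_n^N$ given a sub-$\sigma$-field of $\mathcal G_n$. By convexity, it also satisfies (15). At time $0$ it equals $\eta_0$. Lemma 3.3 gives (10). □

3.3. *Tagged particles and their ancestors.*

PROOF OF LEMMA 3.3. Let $y_i=\sqrt{d\mu_i/dP_i}(\zeta_i)$, using the absolutely continuous part, and let $h_i=h(P_i,\mu_i)$. Given the past, $y_i-1$ has mean $-h_i^2/2$ and second moment at most $h_i^2$. The left-hand side of the lemma equals $2E(1-y_1\cdots y_s)$.

The function $F(z)=(1-z^2)/(1+z^2)$ satisfies $F(1)=0$ and $F(z)\ge1-z$ for $z\ge0$. Since $F$, $zF'$ and $z^2F''$ are bounded,

$$F(zy)\le F(z)+zF'(z)(y-1)+C(y-1)^2,\qquad y,z\ge0.$$

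Hence $EF(y_1\cdots y_s)\le C\sum_iEh_i^2$. □

We also need an estimate for sums of weakly dependent random measures.

LEMMA 3.5. *Let $P$ be the law of $(\zeta_1,\dots,\zeta_N)$. Let $\mu$ be a probability, and let $L$ be a positive kernel with $L1\le C$. Put $\nu=\mu L$ and $d(\zeta)=D((L_\zeta-\nu)/N|\nu)$. Then*

$$Eh^2\Big(\frac1N\sum_iL_{\zeta_i},\nu\Big)\le CN\mu(d)+\frac CN\,\mathrm{Ent}(P|\mu^{\otimes N}).$$

PROOF. With $P_i$ as in Lemma 3.3, write

$$\frac1N\sum_iL_{\zeta_i}-\nu=\frac1N\sum_i(L_{\zeta_i}-P_iL)+\Big(\frac1N\sum_iP_iL-\nu\Big).$$

By convexity, $D(\cdot|\nu)$ of the last term is at most $CN^{-1}\sum_ih^2(P_i,\mu)$.

Split $(L_\zeta-\nu)/N=u_\zeta\nu+\sigma_\zeta$, where $u_\zeta$ is the density restricted to the set where its modulus is at most $1$. Then $\nu(u_\zeta^2)+\|\sigma_\zeta\|\le d(\zeta)$. After conditional centering, the $u_{\zeta_i}$ are martingale differences in $L^2(\nu)$. For the $\sigma_{\zeta_i}$ we use the triangle inequality. Thus the mean of $D(\cdot|\nu)$ for the first term is at most $8\sum_iEP_i(d)$.

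Since $0\le d\le C/N$, we have $P_i(d)\le2\mu(d)+Ch^2(P_i,\mu)/N$. Finally, $\sum_iEh^2(P_i,\mu)\le\mathrm{Ent}(P|\mu^{\otimes N})$. □

Now tag each particle of generations $0,\dots,\ell$ independently with probability $\varepsilon$. Call a particle *red* if it is tagged or has a tagged descendant, and *white* otherwise. Let $P$ be the law of positions, parents and tags. Let $\mathcal R$ be generated by all colors and tags, together with the positions and parents of the red particles.

We compare $P$ with a law $P^*$ under which the red particles ignore the white ones. The construction adapts the classical decomposition of a branching process into surviving and dying lines ([1], Chapter I). Define

$$w_\ell=1-\varepsilon,\qquad a_p=Q_{p+1}(1-w_{p+1}),\qquad w_p=(1-\varepsilon)e^{-a_p}.$$

Since $1-w_p\le\varepsilon+a_p$, (4) gives

$$1-w_p\le C\ell\varepsilon,\qquad a_p\le C\ell\varepsilon. \tag{16}$$

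Under $P^*$, the initial particles are independent with law $\eta_0$, and a particle at $x$ is white with probability $w_0(x)$. Generation $p+1$ is built as follows.

1. Each red particle, at $x$ say, draws a Bernoulli$(\varepsilon)$ tag and an independent Poisson$(a_p(x))$ number of red children, conditioned on not both being zero. These children are placed independently with law $Q_{p+1}(x,dz)(1-w_{p+1}(z))/a_p(x)$. White particles have no tag and no red child.
2. The $R_{p+1}$ red children receive distinct labels uniformly at random. If $R_{p+1}>N$, the configuration is sent to a cemetery state.
3. Each remaining label is white. It independently chooses a parent $i$ and a position $z$ with probability proportional to $Q_{p+1}(\xi_p^i,dz)w_{p+1}(z)$.

In generation $\ell$, the red particles are the tagged ones.

LEMMA 3.6. *If $\ell\varepsilon\le c$, then $\mathrm{Ent}(P|P^*)\le C\ell^3\varepsilon$.*

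PROOF. *Step 1: the density.* Fix $p$, and write $R=R_{p+1}$, $\lambda=\lambda_p$ and $b=\pi^N_{p+1}(1-w_{p+1})$. Let $\tilde w_p$ equal $w_p$ for a white particle and $1-w_p$ for a red one. Under $P^*$, the conditional law of the tags $\tau_i$, and of the parents $I_j$, positions $z_j$ and colors of the next generation, is

$$\prod_i\frac{\varepsilon^{\tau_i}(1-\varepsilon)^{1-\tau_i}e^{-a_p(\xi_p^i)}}{\tilde w_p(\xi_p^i)}\cdot\frac{(N-R)!}{N!\,[N\lambda(1-b)]^{N-R}}\cdot\prod_jQ_{p+1}(\xi_p^{I_j},dz_j)\,\tilde w_{p+1}(z_j).$$

The factors $\tilde w$ telescope over time, and $\sum_ia_p(\xi_p^i)=N\lambda b$. Hence $dP/dP^*=\prod_{p<\ell}F_p$, where

$$\log F_p=\sum_{0\le j<R}\log(1-j/N)+(N-R)\log(1-b)-R\log\lambda+N\lambda b.$$

Comparison with an integral gives

$$\sum_{0\le j<R}\log(1-j/N)\le-(N-R)\log(1-R/N)-R+S,\qquad S=\sum_{0\le j<R}\frac1{N-j}.$$

Also $(N-R)\log\frac{1-b}{1-R/N}\le R-Nb$. Therefore

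$$\log F_p\le Nb(\lambda-1-\log\lambda)+(Nb-R)\log\lambda+S. \tag{17}$$

By (6) and (16), the first term has mean at most $C\ell\varepsilon$.

The variable $R$ is at most the number of tags after time $0$, which is binomial$(N\ell,\varepsilon)$. So $ER\le N\ell\varepsilon$, and $P(R>N/2)\le C\ell\varepsilon/N$ by Chebyshev's inequality. Since $S\le2R/N+(1+\log N)1_{\{R>N/2\}}$, we get $ES\le C\ell\varepsilon$.

*Step 2: the middle term of* (17). Take a particle $i$ of generation $p+1$, and let $\mathcal D^i_s$ be its descendants in generation $s\ge p+1$, with $\mathcal D^i_{p+1}=\{i\}$. Put

$$Y_s^i=(1-\varepsilon)^{\sum_{p<t<s}|\mathcal D_t^i|}\prod_{j\in\mathcal D_s^i}w_s(\xi_s^j),\qquad A_s^i=\sum_{j\in\mathcal D^i_s}a_s(\xi_s^j).$$

Then $Y^i_{p+1}=w_{p+1}(\xi^i_{p+1})$, and $Y_\ell^i$ is the probability that $i$ is white given $\mathcal F_\ell$. For a common factor $y\in[0,1]$,

$$Y_s^i=y\,e^{-A_s^i},\qquad E[Y^i_{s+1}|\mathcal F_s]=y\Big(1-\frac{A_s^i}{N\lambda_s}\Big)^N .$$

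We have $|(1-t/N)^N-e^{-t}|\le t/N$ on $[0,N]$. So the two quantities differ by at most $CA_s^i(|\lambda_s-1|+1/N)$.

The sets $\mathcal D_s^i$ partition generation $s$, so $\sum_iA_s^i\le CN\ell\varepsilon$. Summing over $i$ and $s$ and using (6), we get

$$\|E[R|\mathcal F_p]-Nb\|_{L^2}\le C\ell^2\varepsilon\sqrt N.$$

The variable $\log\lambda$ is $\mathcal F_p$-measurable, with $L^2$ norm at most $C/\sqrt N$. Hence the middle term of (17) has mean at most $C\ell^2\varepsilon$. Sum over $p<\ell$. □

PROOF OF PROPOSITION 3.4. Normalize $\eta_0(v)=1$ and put $L_x=v(x)M_x$, so that $\nu=\eta_0L$. The function $d$ of Lemma 3.5 satisfies $\eta_0(d)\le C\chi/N^2$. Also $h(\mu/\|\mu\|,\nu)\le2h(\mu,\nu)$ for every nonzero positive measure $\mu$. So (12) follows from Lemma 3.5 with zero entropy.

For (13), put $\varepsilon=16\ell k/N$. If $\ell\varepsilon>c$, then (13) follows from (12) by convexity. We may therefore assume $\ell\varepsilon\le c$.

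By Chebyshev's inequality, with probability at least $\frac12$ every generation has at least $k$ tags. This event is in $\mathcal R$ and is independent of the particles. The positions are exchangeable within each generation. So, on this event, the first $k$ tagged positions of each generation have the same joint law with $\eta_0^N$ as the positions with labels $1,\dots,k$. By convexity, it suffices to prove (13) with $\mathcal R$ in place of $\mathcal G_\ell$, at the cost of a factor $2$.

Under $P^*$ and given $\mathcal R$, the white initial particles are independent with law $\eta^\circ=\Psi_{w_0}(\eta_0)$. Put $\bar\eta=E^*[\eta_0^N|\mathcal R]$ and

$$\mu_1=E[\Psi_v(\eta_0^N)|\mathcal R],\qquad \mu_2=E^*[\Psi_v(\eta_0^N)|\mathcal R],\qquad\mu_3=\Psi_v(\bar\eta).$$

*From $\mu_1$ to $\mu_2$.* Sample from $\Psi_v(\eta_0^N)$ by rejection: draw a uniform label $i$, and accept it if an independent uniform variable is below $v(\xi_0^i)/\sup v$. The procedure has stopped by the first uniform variable below $\inf v/\sup v$. The set $I$ of labels drawn up to that time is independent of the system, and contains each label with probability at most $C/N$.

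The law $\mathrm{Law}^*(\xi_0|\mathcal R)$ is a product. Expand the relative entropy of $\mathrm{Law}(\xi_0|\mathcal R)$ with respect to it by the chain rule. By convexity, the entropy of the coordinates in $I$ is at most the sum of the terms indexed by $I$; this is Shearer's argument. Averaging over $I$ and $\mathcal R$ gives

$$Eh^2(\mu_1,\mu_2)\le C\,\mathrm{Ent}(P|P^*)/N.$$

*From $\mu_2$ to $\mu_3$.* Under $P^*$, given $\mathcal R$ and any one initial position, $\eta_0^N(v)$ has mean $\bar\eta(v)+O(1/N)$ and variance $O(1/N)$. It is also bounded below, so its inverse has mean $(1+O(1/N))/\bar\eta(v)$. Thus $|d\mu_2/d\mu_3-1|\le C/N$ and $h^2(\mu_2,\mu_3)\le C/N^2$.

*From $\mu_3M$ to $\nu$.* Let $\zeta_i=\xi_0^i$ if this particle is red, and let $\zeta_i$ be a symbol $\circ$ otherwise. Put $L_\circ=\eta^\circ L$. Under $P^*$, the $\zeta_i$ are independent with law $\mu=(1-w_0)\eta_0+\eta_0(w_0)\delta_\circ$. Moreover, $\mu L=\nu$ and $N^{-1}\sum_iL_{\zeta_i}=\bar\eta L$.

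By (16), $|L_\circ-\nu|\le C\ell\varepsilon\,\nu$, and so $\mu(d)\le C\ell\varepsilon\chi/N^2$. Lemma 3.5 gives

$$Eh^2(\mu_3M,\nu)\le C\ell\varepsilon\chi/N+C\,\mathrm{Ent}(P|P^*)/N.$$

These three estimates and Lemma 3.6 give $Eh^2(\mu_1M,\nu)\le C\ell^3\varepsilon\chi/N$, which proves (13). □

3.4. *The lower bound.*

PROOF OF (11). In Steps 1–3 we fix $n$ and write $\psi=\psi_n=\chi_n(N)/N^2$. Thus $1/(4N^2)\le\psi\le1/N$. The norms $\|\cdot\|_2$ refer to $\eta_{n-1}$, $\eta_n$ or their product.

*Step 1: a test function.* Let $\theta^0=(q_n/N)\wedge1$. Then $J_n(\theta^0)=N\psi$ and $\|\theta^0\|_2^2\le\psi$. After discarding null rows and columns, its integral in either variable is everywhere at most $\alpha/N$.

Let $\theta^1$ be obtained by centering $\theta^0$ in each variable, and put

$$\theta(x,z)=\theta_n(x,z)=\theta^1(x,z)+\frac AN\,Q_nf_n(x)f_n(z).$$

The constant $A\ge0$ is chosen in Step 3, and until then $C$ may depend on it. The function $\theta$ is centered in each variable, and $|\theta-\theta^0|\le C/N$. It has the following properties.

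(T1) $|\theta|\le C$ and $\|\theta\|_2^2\le C\psi$.

(T2) The integral of $|\theta|$ in either variable is at most $C/N$. By Schur's test, $\theta$ has operator norm at most $C/N$ on $L^2$.

(T3) If both marginals of a positive measure $\nu$ are at most $C\eta_{n-1}$, then $\int\nu(dx,dx')Q_n(x',dz)|\theta(x,z)|\le CN\psi$.

To prove (T3), we may replace $|\theta|$ by $\theta^0$. Disintegrating $\nu$ in $x'$ writes the integral as $J_n(\beta)$, with $0\le\beta\le C$ and $\|\beta\|_2^2\le C\psi$. Then

$$J_n(\beta)\le CJ_n(q_n>N)+\sqrt{\chi_n(N)}\,\|\beta\|_2\le CN\psi.$$

*Step 2: moments of order at most four.* We use the coalescent expansion of [10] over $m$ generations. Let $r=n-1-m$, $\Gamma_p=\prod_{r\le s<p}\lambda_s$ and $\gamma_p=\Gamma_p\eta_p^N$. If $r<0$, we start the product at $0$ and use $\eta_0$ in place of $\gamma_{-1}Q_0$ below. For $p\le n$ in this range, $c\le\Gamma_p\le C$ and $\|\Gamma_p-1\|_{L^2}\le C/\sqrt N$.

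For $j\le4$, sorting $j$-tuples of labels by their coincidences gives

$$E[\gamma_p^{\otimes j}(F)|\mathcal F_{p-1}]=\sum_{\mathcal P}\frac{N(N-1)\cdots(N-|\mathcal P|+1)}{N^j}\,(\gamma_{p-1}Q_p)^{\otimes j}(F_{\mathcal P}).$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$, and $F_{\mathcal P}$ replaces each variable by the first variable of its class. We count $j-|\mathcal P|$ *mergers* at this step.

Iterating down to time $r$, we write $E[\gamma_{n-1}^{\otimes j}|\mathcal F_r]$ as a sum of boundedly many positive terms. A term with $s$ mergers in total has coefficient at most $N^{-s}$. Its measure is a product over *blocks*, the groups of variables that have been identified. There are at least $j-s$ blocks. By (4), every one-dimensional marginal is at most $C\eta_{n-1}$.

Variables named $z$ or $z'$ are further pushed through $Q_n$. A variable involved in no merger carries the measure $\eta_r^NQ_{r,n-1}=(1+u)\eta_{n-1}$, or $(1+u')\eta_n$ after $Q_n$. If $r<0$, then $u=u'=0$. Otherwise, we apply (6) to the bounded densities given by (4). In both cases, $\Delta=\|u\|_2+\|u'\|_2$ satisfies

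$$E\Delta^4\le C/N^2. \tag{18}$$

*Step 3: four estimates.* Put $B_n=(\eta_{n-1}^N\otimes\pi_n^N)(\theta)$ and $V=(\gamma_{n-1}\otimes\gamma_{n-1}Q_n)(\theta)=\Gamma_{n-1}\Gamma_nB_n$. We claim that

$$E(\eta^N_{n-1}\otimes\pi_n^N)(\theta^2)\le C\psi, \tag{19}$$

$$E\pi_n^N[(\eta^N_{n-1}\theta)^2]+E\eta^N_{n-1}[(\theta\pi_n^N)^2]\le C\psi/N, \tag{20}$$

$$EB_n^2\le C\psi^2. \tag{21}$$

In (20), $\eta^N_{n-1}\theta$ and $\theta\pi^N_n$ denote integration in the first and second variable. The quantities inside the expectations are nonnegative. So we may insert the factors $\Gamma$ and use Step 2.

For (19), a term with two blocks is at most $C\psi$ by (T1). A term with one block is at most $N^{-1}\cdot CN\psi$ by (T3).

For (20), the integrand is $\theta(x,z)\theta(x',z)$ or $\theta(x,z)\theta(x,z')$. It has one shared variable and two outer variables. The term with $s=0$ is at most $C\Delta^2/N^2$, by centering and (T2). Its mean is at most $C/N^3\le C\psi/N$. For $s\ge1$ there are three cases.

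- If an outer variable is alone in its block, (T2) and (T3) give $N^{-1}\cdot CN^{-1}\cdot N\psi$.
- If the two outer variables form a block, (T1) and the Cauchy–Schwarz inequality give $C\psi/N$.
- If there is one block, then $s\ge2$, and (T3) gives $N^{-2}\cdot CN\psi$.

For (21), the integrand is $\theta(x,z)\theta(x',z')$. The term with $s=0$ is at most $C\Delta^4/N^2$. If $s=1$, two variables are involved in no merger. The term is then at most $C\psi\Delta^2/N$ if they lie in the same factor $\theta$, and at most $C\Delta^2/N^3$ otherwise. By (18), all these bounds have mean at most $C\psi^2$. For $s\ge2$ there are four cases.

- If some variable is alone in its block, (T2) and (T3) give $C\psi/N^2$.
- If the blocks are $\{x,z\}$ and $\{x',z'\}$, (T3) gives $C\psi^2$.
- For the other two pairings, (T1) and the Cauchy–Schwarz inequality give $C\psi/N^2$.
- If there is one block, then $s\ge3$, and (T3) gives $C\psi/N^2$.

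This proves (19)–(21). The fourth estimate is that, for a suitable $A=A(\alpha,m)$,

$$EB_n\ge c\psi. \tag{22}$$

First take $A=0$ and expand $EV$. The term with $s=0$ has mean modulus at most $CE\Delta^2/N\le C/N^2$. Every other term is at least $-C/N^2$, since $\theta\ge-C/N$. By (4), the term whose only merger is in generation $n-1$ is at least $cJ_n(\theta^0)/N-C/N^2$. Hence $EV\ge c\psi-C/N^2$.

By (21), $|EB_n-EV|\le C\psi/\sqrt N$. This error is absorbed by $c\psi$ for large $N$, and by $C/N^2$ for bounded $N$. So $EB_n\ge c\psi-C/N^2$ when $A=0$.

The second part of $\theta$ adds $AN^{-1}\eta^N_{n-1}(Q_nf_n)^2/\lambda_{n-1}$ to $B_n$. By conditional independence, (7) and (H2),

$$E\eta^N_{n-1}(Q_nf_n)^2\ge N^{-1}E\pi^N_{n-1}((Q_nf_n)^2)\ge c/N. \tag{23}$$

Taking $A$ large enough gives (22).

*Step 4: conclusion.* Put

$$U=\sum_{n=1}^TU_n,\qquad U_n=\sum_{i,j\le k}\theta_n(\xi^i_{n-1},\xi_n^j),\qquad\sigma^2=k^2\sum_{n=1}^T\psi_n.$$

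Under the product law, the terms of $U$ are centered and orthogonal. So $U$ has second moment at most $C\sigma^2$.

Under the particle law, let $U_n'=k\sum_{i\le k}\theta_n\pi_n^N(\xi_{n-1}^i)$. The variables $U_n-U_n'$ are martingale differences. Given $\mathcal F_{n-2}$ and $\eta^N_{n-1}$, the first $k$ particles are a sample without replacement from generation $n-1$. Hence the variables $U_n'-k^2B_n$ are martingale differences too.

Sampling without replacement has no larger variance than sampling with replacement. So (19) and (20) give

$$E(U_n-U'_n)^2\le Ck(k\psi_n+k^2\psi_n/N),\qquad E(U_n'-k^2B_n)^2\le Ck^3\psi_n/N.$$

With (21) and Minkowski's inequality, $EU^2\le C(\sigma^2+\sigma^4)$. By (22), $EU\ge c\sigma^2$. Inequality (9) yields $h^2\ge c\sigma^2/(1+\sigma^2)$. □

REMARK. For one generation $n\ge1$ and $k\ge2$, take $U=\sum_{i\ne j\le k}f_n(\xi_n^i)f_n(\xi_n^j)$. By (23), its mean is at least $ck^2/N$. By (6), its second moment is at most $Ck^2$. So (9) gives $h\ge ck/N$. Under (H0)–(H2), if the $\chi_n(\infty)$ are bounded, the distance for one generation is therefore of exact order $k/N$, uniformly in time.

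3.5. *The whole population.*

PROOF OF THEOREM 3.2. Take $m=T+1$. Step 2 above with $j=2$, and the Cauchy–Schwarz inequality, give

$$E\eta^N_{n-1}(f)^2\le C\|f\|_2^2/N\qquad\text{whenever }\eta_{n-1}(f)=0. \tag{24}$$

(i) By (3), $\frac{d\pi_n^N}{d\eta_n}(z)-1=\eta^N_{n-1}(q_n(\cdot,z)-Q_n1)/\lambda_{n-1}$. The chain rule and (24) give

$$\mathrm{Ent}(P^{N,N}_T|\eta_{[0,T]}^{\otimes N})\le N\sum_nE\Big\|\frac{d\pi^N_n}{d\eta_n}-1\Big\|_2^2\le C\sum_n\chi_n(\infty).$$

Contiguity follows from the inequality $P(B)\log(1/Q(B))\le\mathrm{Ent}(P|Q)+\log2$.

(ii) If $\chi_n(\infty)=\infty$, the bounded operator $Q_n:L^2(\eta_n)\to L^2(\eta_{n-1})$ is not Hilbert–Schmidt. So there are bounded, centered, orthonormal functions $e_1,\dots,e_d$ for which $t=\sum_a\|Q_ne_a\|_2^2$ is as large as we wish. Let

$$U=N\sum_a\eta^N_{n-1}(Q_ne_a)\,\eta_n^N(e_a).$$

Under the product law, $U$ has mean $0$ and variance $t$.

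For the particle law we use the central limit theorem for bounded functions ([5], Chapter 9), which needs only (H0). The fields $\sqrt N(\eta_p^N-\eta_p)$ converge to centered Gaussian fields $W_p$. For centered $f$, they satisfy $W_p(f)=V_p(f)+W_{p-1}(Q_pf)$, with $W_0=V_0$. The Gaussian fields $V_p$ are independent, and $EV_p(f)^2=\eta_p(f^2)$.

Thus $U$ converges in law to $|W|^2+W\cdot V$, where $W=(W_{n-1}(Q_ne_a))_a$ and $V$ is an independent standard Gaussian vector. The covariance $\Sigma$ of $W$ has trace at least $t$, and operator norm at most $C$ by (24). The limit has mean $\operatorname{tr}\Sigma$ and variance at most $C\operatorname{tr}\Sigma$. The event $\{U>t/2\}$ shows that the lower limit of the total variation distance is at least $1-C/t$. □

## 4. Propagation of chaos within one generation.

When the parents are not observed, the bound (10) need not be sharp. Fix $n\ge1$. Consider the branching process that starts from one individual with law $\eta_0$. An individual at $x$ at time $p-1$ has children forming a Poisson process with intensity $Q_p(x,\cdot)$.

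Let $\nu_j$ be the expected counting measure of ordered $j$-tuples of distinct individuals in generation $n$. Thus

$$\nu_1=\eta_n,\qquad\nu_2=\sum_{p<n}\int\eta_p(dx)\,Q_{p,n}(x,\cdot)^{\otimes2}.$$

Under (H0), the mass of $\nu_j$ is bounded in terms of $\alpha,n,j$. Let $q^{(j)}$ be a symmetric version of $d\nu_j/d\eta_n^{\otimes j}$, infinite on the singular part.

THEOREM 4.1. *Fix $n\ge1$, $r\ge2$ and $\alpha$, and assume* (H0). *The model may otherwise depend on $N$. Let $k=k(N)$ satisfy $k^{r+1}/N^r\to0$. Then the total variation distance between $\mathrm{Law}(\xi_n^1,\dots,\xi_n^k)$ and $\eta_n^{\otimes k}$ tends to zero if and only if*

$$\tau(k):=\sum_{j=2}^r\frac{k^j}{N^{2j-2}}\int\big(q^{(j)}\wedge N^{j-1}\big)\,d\nu_j\longrightarrow0 .$$

PROOF. Constants now depend on $\alpha,n,r$. Let $\delta(k)$ be the distance in question. It is nondecreasing in $k$.

*Step 1: a Poisson cluster process.* Let $t\le2k$. Apply Lemma 3.6 with $\ell=T=n$, $m=n+1$ and $\varepsilon=t/N\to0$.

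In the branching process with independent tags, $w_p(x)$ is the probability that the subtree of an individual at $x$ contains no tag. By Poisson thinning, the red families under $P^*$ are those of $N$ independent such processes. The only exception is the cemetery event, whose probability tends to zero by Lemma 3.6.

Each family has a tagged member at time $n$ with probability at most $\varepsilon$. The binomial$(N,p)$ and Poisson$(Np)$ laws are within total variation distance $p$ [2]. So the tagged positions at time $n$ are within $o(1)$ of a Poisson cluster process $\Pi_t$.

This process has intensity $\mu=t\eta_n$. The ordered $j$-tuples lying within one cluster have intensity

$$\Lambda_j=t^jN^{1-j}\nu_j,\qquad\kappa_j:=\frac{d\Lambda_j}{d\mu^{\otimes j}}=N^{1-j}q^{(j)}.$$

Hence $\tau(t)=\sum_{j=2}^r\Lambda_j(\kappa_j\wedge1)$. If $Z$ is binomial$(N,t/N)$, exchangeability gives

$$d_{TV}(\Pi_t,\mathrm{Po}(\mu))=E\delta(Z)+o(1). \tag{25}$$

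For $A\ge1$, let $b_A=\sum_{j=2}^r\Lambda_j(\kappa_j>A)\le\tau(t)$. Delete the clusters with more than $r$ points, and those containing a $j$-tuple with $\kappa_j>A$. Add independent Poisson singletons to restore the intensity $\mu$.

Denote the resulting objects by $\Pi'$, $\Lambda_j'$ and $\kappa_j'$. Since $\|\Lambda_{r+1}\|\to0$, for $2\le j\le r$ we have

$$d_{TV}(\Pi_t,\Pi')+\|\Lambda_j-\Lambda_j'\|\le Cb_A+o(1),\qquad\kappa_j'\le A,\qquad\|\kappa'_j\|_2^2\le A\tau(t). \tag{26}$$

The $L^2$ norms now refer to powers of $\mu$.

*Step 2: sufficiency.* Suppose $\tau(k)\to0$, and take $t=2k$ and $A=1$. Interpolate linearly, with parameter $s\in[0,1]$, between the cluster intensities of $\mathrm{Po}(\mu)$ and of $\Pi'$.

Let $F$ be an indicator function on configurations. Put $\nabla_zF(\omega)=F(\omega+\delta_z)-F(\omega)$, and let $\nabla^j$ be the $j$-fold iterate. Expand the effect of adding a cluster in these differences. The terms of order one cancel, because the intensities agree, and we obtain

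$$\frac d{ds}E_sF=\sum_{j=2}^r\frac1{j!}\int\kappa_j'\;E_s(\nabla^jF)\,d\mu^{\otimes j}.$$

The marginals of $\Lambda_2$ are at most $C\varepsilon\mu$. So, for large $N$, the singletons of each interpolated process contain an independent $\mathrm{Po}(\mu/2)$ process. Condition on everything else.

For a Poisson process of intensity $\mu/2$, the Fock space identity [16] states that

$$\sum_{j\ge1}\frac1{j!}\int(E\nabla^jF)^2\,d(\mu/2)^{\otimes j}=\operatorname{Var}F.$$

By (26) and the Cauchy–Schwarz inequality, the derivative is at most $C\sqrt{\tau(t)}$ in modulus. So the distance in (25) tends to zero. Since $P(Z\ge k)\ge c$, we get $\delta(k)\to0$.

*Step 3: necessity.* Suppose that, along a subsequence, $\delta(k)\to0$ while $\tau(k)$ is bounded away from zero. Then $k\to\infty$. By continuity, choose $t\le k/2$ such that $\tau(t)$ equals a constant $\tau_0\in(0,1]$. Since $P(Z\le k)\to1$, the distance in (25) tends to zero.

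Consider the event that some $j$-tuple of points, $2\le j\le r$, has $\kappa_j>A$. Its probability is at most $b_A/A$ under $\mathrm{Po}(\mu)$. Under $\Pi_t$ it is at least $1-e^{-cb_A}-o(1)$, as one sees by counting the clusters of size at most $r$ that contain such a tuple. So $b_A\to0$ for a large enough constant $A$, which we now fix. By (26), $h(\Pi',\mathrm{Po}(\mu))\to0$.

Choose $j$ such that $\theta=\kappa_j\wedge1$ satisfies $\Lambda_j(\theta)\ge\tau_0/r$. Note that $\|\theta\|_2\le1$. Let $U$ be the multiple Poisson–Wiener integral of $\theta$, that is, the sum over distinct $j$-tuples compensated by $\mu$ in each variable. It is defined for every finite configuration. Under $\mathrm{Po}(\mu)$, it has mean zero and variance $j!\|\theta\|_2^2$.

These integrals have generating function $\mathcal E(f)=e^{-\mu(f)}\prod_{z\in\omega}(1+f(z))$, which satisfies

$$\mathcal E(f)\mathcal E(g)=e^{\mu(fg)}\mathcal E(f+g+fg),\qquad E'\mathcal E(f)=\exp\sum_{i=2}^r\frac{\Lambda_i'(f^{\otimes i})}{i!}.$$

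We compare coefficients. The mean $E'U$ is a sum of nonnegative terms, indexed by the partitions of $\{1,\dots,j\}$ without singletons. Hence $E'U\ge\Lambda_j'(\theta)\ge\tau_0/r-o(1)$.

Likewise, $E'U^2$ is a sum of boundedly many terms

$$\int\theta(x,y)\,\theta(x,y')\prod_B\kappa'_{|B|}\;d\mu^{\otimes}.$$

Here $x$ denotes the shared coordinates, and each factor $\kappa'_{|B|}$ is evaluated on a block $B$ of at least two coordinates. The blocks are disjoint and cover $y$ and $y'$.

Fix $x$. Each factor $\kappa'_{|B|}$ has $L^2$ norm at most $C$ in its remaining coordinates. If $B$ has no coordinate of $x$, this is (26). If it has $i\ge1$ of them, we use that clusters have at most $r$ points. The integral of $\kappa'_{|B|}$ over the other coordinates is then at most $r!\,\kappa'_i\le r!A$, where $\kappa_1'=1$. Also $\kappa'_{|B|}\le A$.

The Cauchy–Schwarz inequality in $(y,y')$ now bounds each term by $C\|\theta\|_2^2$. Thus $E'U^2\le C$. By (9), $h(\Pi',\mathrm{Po}(\mu))$ stays away from zero, a contradiction. □

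## 5. Applications.

We assume (H0) throughout. The letter $W$ denotes a standard Gaussian variable.

EXAMPLE 1. Let $X_n=b(X_{n-1})+V_n$, where $V_n$ and $X_0$ have a bilateral exponential law. Let $b$ be bounded and not almost everywhere constant. Take $g_n(x)=\exp(-|y_n-H(x)|)$ with $H$ bounded.

Conditions (H0) and (H1) hold with $m=1$ for every observation record, and $q_n\le C$. All the $\eta_n$ are comparable to $\eta_0$. So (H2) follows by centering a fixed bounded, strictly increasing function. Uniformly in $T$ and in the observations,

$$h^2\asymp1\wedge Tk^2/N^2.$$

EXAMPLE 2. If the singular part of $J_n$ has mass at least $c$, then $\chi_n(N)\asymp N$. On a nonatomic space, this occurs for Metropolis moves that are rejected with probability at least $c$.

It also occurs when the selected particles $\hat\xi^i_{n-1}$ are recorded, the situation raised at the end of [7]. The pairs $(\hat\xi_{n-1}^i,\xi_n^i)$ form the particle system of the signal $(X_{n-1},X_n)$. In the model of Example 1, this signal has singular $J_n$ and satisfies (H0)–(H2) with $m=2$. Recording the selected particles therefore changes the order to

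$$h^2\asymp1\wedge Tk^2/N.$$

EXAMPLE 3. Let $T=1$, let $\eta_0$ be the Cauchy law, and let $X_1=sW$ with $s=(1+X_0^2)^{1/2}$. This is an instance of Example 6 of [7].

The density of $\eta_1$ is of order $(1+z^2)^{-1}$. Under $J_1$, we thus have $q_1\asymp s^{-1}(1+s^2W^2)e^{-W^2/2}$. This is at most $Cs$, and at least $cs$ when $1\le|W|\le2$. Hence

$$\chi_1(N)\asymp E(s\wedge N)\asymp\log N.$$

The size of chaos is $N/\sqrt{\log N}$. The whole system has a positive density with respect to the product law for every $N$, yet the two laws are asymptotically singular.

EXAMPLE 4. Let $T=1$ and $X_1=X_0+W$. Let $\eta_0$ have a density of order $(1+|x|)^{-1-\beta}$, with $\beta>0$. The density of $\eta_1$ has the same order, and

$$\chi_1(N)\asymp E\big((1+|X_0|)^{1+\beta}\wedge N\big)\asymp N^{1/(1+\beta)}.$$

The size of chaos is $N^{1-1/(2+2\beta)}$. Every exponent in $(\frac12,1)$ occurs.

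EXAMPLE 5. Fix $T$ and $d$. Let the signal be a Gaussian random walk on the $d$-dimensional torus, with step variance $\sigma^2\le1$ and uniform initial law. Then $q_n\le C\sigma^{-d}$, and $q_n\ge c\sigma^{-d}$ with $J_n$-probability at least $c$. So $\chi_n(N)\asymp N\wedge\sigma^{-d}$. Uniformly in $\sigma$, the size of chaos is $\sqrt N\vee N\sigma^{d/2}$.

EXAMPLE 6. Fix $j\ge3$ and take a prime $p\ge N^j$. Let $X_0$ be a uniform polynomial of degree at most $j-2$ over $\mathbb F_p$. Let $X_1=(Y,X_0(Y))$ with $Y$ uniform, and let $g_1=1$.

For $i<j$ siblings with distinct first coordinates, $q^{(i)}=1$. For $j$ such siblings, $q^{(j)}=p$. Coinciding first coordinates have probability $O(1/p)$.

By Theorem 4.1 with $r=j$, and monotonicity in $k$, generation $1$ has size of chaos $N^{1-1/j}$. The threshold is set by the $j$-tuples, so the criterion cannot be reduced to its term for pairs.

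CONCLUDING REMARKS. The results concern multinomial selection and likelihoods bounded above and below. For a bounded sensor function and Gaussian observation noise, the constant $\alpha$ depends on the observation record, so the estimates are then not uniform in time. Theorem 4.1 is restricted to a fixed time and to $k\le N^{1-\delta}$. Outside this range, (10) and the Remark of Section 3.4 bound the distance for one generation. These two bounds match only when $\chi_n(N)$ stays bounded.
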